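\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\eset}{\emptyset}
\newcommand{\seq}{\subseteq}
\newcommand{\ra}{\rightarrow}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\SMN}{SMN}
\DeclareMathOperator{\AMN}{AMN}

\title{The Amortized Saturating Matching Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The saturating matching number is sub-additive on free combinations
of concept classes. We ask how many examples are saved when several
concepts from one class are taught together. For every class, we
determine the cost of $t$ copies up to an additive term that is bounded
in $t$. If one copy has $n$ instances and cost $d$, then the saving per
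copy is $O(d/\log(n/d)+\log d)$, and asymptotically at most four percent.
A saving of order $d/\log(n/d)$ can occur with only two copies, whereas
linear classes save $O(\log d)$. We also find the exact asymptotic
worst-case ratio, about $1.137$, between the saturating matching number
and its counting lower bound.
\end{abstract}

\section{Introduction} \label{sec:introduction}

A teacher who wants to communicate the concepts of a class $C$ must give
each of them its own consistent sample. The smallest sample size which
makes this possible is the saturating matching number $\SMN(C)$.
Simon and Telle introduced it in connection with MAP-based
teaching~\cite{ST2024}. In~\cite{ST2025}, they placed it in a hierarchy of
related parameters and proved that it is sub-additive, but not additive,
on free combinations.

Their witness for non-additivity is the powerset, viewed as a free
combination of classes of cost $1$. Here less than one example is saved
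per copy, which could be a mere rounding effect. This suggests a question
that seems not to have been asked: \emph{what does it cost to teach $t$
concepts from $C$ at once, and can this be substantially cheaper than
teaching them one by one?} Questions of this type are familiar from
communication complexity~\cite{FKNN1995}. We answer the first part by a
formula, and the second part by bounds of matching order. Earlier
results and borrowed ideas are credited where they enter.

\section{Preliminaries} \label{sec:preliminaries}

We use the terminology of~\cite{ST2025}. A \emph{concept class} $C$ is a
non-empty set of functions $c:X\ra\{0,1\}$ on a finite domain $X$.
Throughout, $n=|X|$. A \emph{sample} is a set $S\seq X\times\{0,1\}$.
We identify $c$ with the sample $\{(x,c(x)):x\in X\}$ and call $c$
\emph{consistent} with $S$ if $S\seq c$. A sample is
\emph{$C$-realizable} if some $c\in C$ is consistent with it.
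A \emph{$C$-saturating matching} is an injective map that assigns a
consistent sample to each concept. Its \emph{cost} is the largest size of
an assigned sample. For classes over disjoint domains, the \emph{free
combination} is $C_1\sqcup C_2=\{c_1\cup c_2:c_1\in C_1,c_2\in C_2\}$.
The \emph{free power} $C^t$ is the free combination of $t$ disjoint
copies of $C$. The powerset over $n$ instances is $P_n=P_1^n$. We write
$H$ for the binary entropy function (in bits).

The following quantities will be studied.
\begin{description}
\item[SMN and SMN$'$:]
$\SMN(C)$ is the least cost of a $C$-saturating matching. Let $N_j(C)$
(resp.~$N_{\le j}(C)$) count the $C$-realizable samples of size $j$
(resp.~at most $j$). Then $\SMN'(C)$ is the least $d$ with
$N_{\le d}(C)\ge|C|$.
\item[AMN and AMN$'$:]
$\AMN(C)$ is the least cost of a $C$-saturating matching whose samples
form an antichain~\cite{MSSZ2022}. $\AMN'(C)$ is the least $d$ for which
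there is an antichain of $|C|$ realizable samples of size at most $d$.
\item[$\sigma$ and $\sigma'$:]
The \emph{amortized saturating matching number} and its relative are
\[
\sigma(C)=\lim_{t\ra\infty}\frac{\SMN(C^t)}{t}\quad\mbox{and}\quad
\sigma'(C)=\lim_{t\ra\infty}\frac{\SMN'(C^t)}{t}\enspace.
\]
Since $\SMN$ and $\SMN'$ are sub-additive~\cite[Section 7]{ST2025},
Fekete's lemma shows that both limits exist and equal the infimum over $t$.
We call $\SMN(C)-\sigma(C)\ge0$ the \emph{saving per copy}.
\item[$\rho$ and $\rho'$:]
The \emph{sample polynomial} of $C$ is $F_C(z)=\sum_{j=0}^nN_j(C)z^j$.
For $0\le z\le1$, let
\[
\rho'_C(z)=\frac{|C|}{F_C(z)}\quad\mbox{and}\quad
\rho_C(z)=\max_{\eset\ne A\seq C}\rho'_A(z)\enspace.
\]
\end{description}

It is known that $\SMN'\le\SMN\le\AMN$ and $\SMN'\le\AMN'$~\cite{ST2025},
and that $0.22n<\AMN(P_n)<0.23n$ for large $n$~\cite{MSSZ2022}.
Every class is a subclass of a powerset. We may therefore fix $n_0\ge7$
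such that
\begin{equation} \label{eq:023}
\SMN(C)<0.23\cdot n\quad\mbox{whenever $n\ge n_0$}\enspace.
\end{equation}

Section~\ref{sec:first} collects elementary facts. Free powers are
evaluated in Section~\ref{sec:powers}. The saving per copy is bounded from
above in Section~\ref{sec:upper} and from below in
Section~\ref{sec:lower}. Section~\ref{sec:final} compares the primed
with the unprimed parameters. Table~\ref{table:results} gives an overview.

\begin{table}[hbt]
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|}
\hline
Quantity & Value & Reference \\
\hline\hline
$\sigma(C)$ & $\max_{0<z<1}\ln\rho_C(z)/\ln(1/z)$ &
Theorem~\ref{th:powers} \\
\hline
largest saving per copy & $\Theta(d/\log(n/d))$ &
Theorems~\ref{th:upper} and~\ref{th:lower} \\
\hline
saving for linear classes & $O(\log d)$ & Corollary~\ref{cor:linear} \\
\hline
largest ratio $\SMN/\SMN'$ & $\kappa\approx1.137$ &
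Theorem~\ref{th:ratio} \\
\hline
\end{tabular}
\caption{The main results, with $d=\SMN(C)$. The last three rows refer to
$d\ra\infty$. In the second row, $n/d$ is of a large but fixed order of
magnitude.}
\label{table:results}
\end{center}
\end{table}

\section{A First Look at the Sample Polynomial} \label{sec:first}

The following facts will be cited as Facts 1 to 6.
\begin{enumerate}
\item
$\SMN(C)\le d$ iff $N_{\le d}(A)\ge|A|$ for all $\eset\ne A\seq C$.
In particular, $\SMN(C)\le d$ if each concept can distribute a weight of
at least $1$ among its consistent samples of size at most $d$ so that no
sample receives more than $1$ in total. \\
{\bf Reason:} This is Hall's theorem.
\item
A \emph{fractional matching} $W$ gives each $c\in C$ a probability
distribution $W(c,\cdot)$ on the samples consistent with $c$.
The \emph{load} of $S$ is $\sum_cW(c,S)$. Then $\rho_C(z)$ is the least
$\rho$ for which some fractional matching has load at most $\rho z^{|S|}$
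on every $S$ (with $0^0=1$). \\
{\bf Reason:} By the supply--demand theorem~\cite{G1957}, load bounds $b_S$
can be met iff, for each $A\seq C$, the sum of $b_S$ over all
$A$-realizable $S$ is at least $|A|$.
\item
$F_{C_1\sqcup C_2}=F_{C_1}F_{C_2}$ and
$\rho_{C_1\sqcup C_2}=\rho_{C_1}\rho_{C_2}$. \\
{\bf Reason:} A sample is realizable iff both of its parts are. This gives
the first equation. In the second, ``$\ge$'' follows by considering
subclasses $A_1\sqcup A_2$, and ``$\le$'' follows from Fact~2 by
multiplying fractional matchings. (This is the usual duality argument,
known for example from fractional covers~\cite{L1975}.)
\item
The numbers $\nu_j=N_j(C)/\binom nj$ satisfy
$\nu_j\le\nu_{j+1}\le2\nu_j$ for $0\le j<n$. \\
{\bf Reason:} A realizable sample of size $j$ has between $n-j$ and
$2(n-j)$ realizable extensions of size $j+1$. Each extension has $j+1$
subsamples of size $j$.
\item
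If $n\ge n_0$, then $\AMN(C)\le\SMN(C)+1$ and
$\AMN'(C)\le\SMN'(C)+1$. \\
{\bf Reason:} Let $d<0.23n$. Fact~4 gives $N_{j+1}(A)\ge2N_j(A)$ for all
$j\le d$ and all subclasses $A$. Hence $N_{d+1}(A)\ge N_{\le d}(A)$.
The samples of size $d+1$ form an antichain. Now use~(\ref{eq:023}) and,
for the first inequality, Hall's theorem.
\item
Call $C$ \emph{homogeneous} if a group of permutations of
$X\times\{0,1\}$ maps concepts of $C$ to concepts of $C$ and acts
transitively on $C$. Then $\SMN(C)=\SMN'(C)$. \\
{\bf Reason:} Let $d=\SMN'(C)$. Let each realizable sample of size at most
$d$ split one unit of weight evenly among its consistent concepts.
By symmetry, each concept obtains $N_{\le d}(C)/|C|\ge1$. Apply Fact~1.
\end{enumerate}
By Fact~5, our results carry over to $\AMN$ and $\AMN'$ up to additive
constants. We state them for $\SMN$ and $\SMN'$ only.

\section{Evaluation of the Parameters on Free Powers} \label{sec:powers}

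Hall's condition for $C^t$ involves all subclasses of $C^t$. It turns out
that, up to a bounded number of examples, only the powers $A^t$ with
$A\seq C$ matter.

\begin{theorem} \label{th:powers}
Let $|C|\ge2$. Then
\begin{equation} \label{eq:formula}
\sigma(C)=\max_{0<z<1}\frac{\ln\rho_C(z)}{\ln(1/z)}\enspace.
\end{equation}
If $\zeta$ is the largest maximizer in~(\ref{eq:formula}), then
\begin{equation} \label{eq:expansion}
\SMN(C^t)=\sigma(C)\cdot t+\frac{\ln t}{2\ln(1/\zeta)}+O(1)\enspace,
\end{equation}
where the implied constant depends on $C$ only. Both statements remain
true if $\SMN,\sigma,\rho$ are replaced by $\SMN',\sigma',\rho'$.
\end{theorem}

\begin{proof}
Write $\rho=\rho_C$. We have $\rho(0)=|C|>1$. We also have $\rho(1)<1$,
since each subclass $A$ realizes $|A|$ full samples and the empty sample.
The quotient in~(\ref{eq:formula}) is thus positive for small $z$,
tends to $0$ for $z\ra0$, and tends to $-\infty$ for $z\ra1$. It has a
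maximum $\tau>0$ and a largest maximizer $\zeta$. It suffices to
prove~(\ref{eq:expansion}) with $\tau$ in place of $\sigma(C)$.
\begin{description}
\item[Claim 1:]
$\SMN(C^t)\ge\tau t+\frac{\ln t}{2\ln(1/\zeta)}-O(1)$.
\item[Proof of Claim 1:]
We use exponential tilting as in~\cite{BR1960}. Choose $A\seq C$ with
$F_A(\zeta)=|A|\zeta^\tau$. Let $J$ be the sum of $t$ independent
variables, each of which takes the value $j$ with probability
$N_j(A)\zeta^j/F_A(\zeta)$. These variables are not constant, so
$\max_j\Pr[J=j]=O(t^{-1/2})$ by the Kolmogorov--Rogozin
inequality~\cite{R1961}. For $d=\SMN(C^t)$, Facts~1 and~3 give
\[
|A|^t\le N_{\le d}(A^t)=F_A(\zeta)^t\sum_{j\le d}\Pr[J=j]\zeta^{-j}
\le|A|^t\zeta^{\tau t-d}\cdot O(t^{-1/2})\enspace.
\]
Taking logarithms proves the claim.
\end{description}
For the upper bound, we use products of the fractional matchings from
Fact~2. The difficulty is that different concepts of $C^t$ reach the
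desired sample size at different values of $z$. We therefore integrate
over $z$.
\begin{description}
\item[Claim 2:]
There are fractional matchings $W_z$ for $C$, $0\le z\le1$, such that
$W_z$ has load at most $\rho(z)z^{|S|}$ on each $S$ and $z\mapsto W_z$ is
Lipschitz.
\item[Proof of Claim 2:]
Consider the pairs $(W,b)$ where $W$ is a fractional matching and, for
each $S$, the number $b_S$ lies between the load of $S$ and $|C|$.
These pairs form a polytope. Let $\Pi$ be its projection onto the
$b$-coordinates. Triangulate $\Pi$, choose an admissible $W(b)$ for each
vertex $b$ of the triangulation, and extend affinely on each simplex.
By convexity, $W(b)$ is admissible for every $b\in\Pi$. The map
$b\mapsto W(b)$ is continuous and piecewise affine on a convex set, hence
Lipschitz. By Fact~2, the curve $b_S(z)=\rho(z)z^{|S|}$ lies in $\Pi$. It is
Lipschitz because $\rho$ is a maximum of finitely many smooth functions
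on $[0,1]$. Set $W_z=W(b(z))$.
\end{description}
Fix $L$ such that $\sum_S|\frac{\partial}{\partial z}W_z(c,S)|\le L$ for
all $c\in C$ and almost all $z$. For a concept $c=(c_1,\ldots,c_t)$ of
$C^t$, let $\pi_{c,z}$ be the distribution of $S=S_1\cup\ldots\cup S_t$,
where the $S_i$ are drawn independently from $W_z(c_i,\cdot)$.
\begin{description}
\item[Claim 3:]
For each $c\in C^t$ and each integer $d\ge0$,
\[
\pi_{c,1}\bigl[\,|S|\le d\,\bigr]
+Lt\int_0^1\pi_{c,z}\bigl[\,d-n<|S|\le d+n\,\bigr]\,dz\ \ge\ 1\enspace.
\]
\item[Proof of Claim 3:]
Let $f(z)=\pi_{c,z}[\,|S|\le d\,]$. This function is Lipschitz. Since $W_0$
uses only the empty sample, $f(0)=1$. We differentiate as in the
Margulis--Russo formula (see~\cite{R1981}). With $J_i=|S|-|S_i|$, we have
for almost all $z$
\[
\frac{df}{dz}=\sum_{i=1}^t\sum_{T}
\frac{\partial W_z(c_i,T)}{\partial z}\cdot
\pi_{c,z}\bigl[J_i\le d-|T|\bigr]\enspace.
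\]
For each $i$, the derivatives in the inner sum add up to $0$. We may
therefore subtract $\pi_{c,z}[J_i\le d-n]$ from each of the probabilities.
As $0\le|T|\le n$, this yields
\[
\left|\frac{df}{dz}\right|\le L\sum_{i=1}^t\pi_{c,z}[d-n<J_i\le d]
\le Lt\cdot\pi_{c,z}\bigl[\,d-n<|S|\le d+n\,\bigr]\enspace.
\]
Integration over $[0,1]$ proves the claim.
\item[Claim 4:]
Uniformly for $0\le u\le\sqrt t$,
\[
\int_0^1\rho(z)^tz^{\tau t+u}\,dz\le O(\zeta^u/\sqrt t)+e^{-\Omega(t)}
\enspace.
\]
\item[Proof of Claim 4:]
For $\eset\ne A\seq C$, let $\psi_A(z)=\ln(|A|z^\tau/F_A(z))$. The integral
is at most $\sum_A\int_0^1e^{t\psi_A(z)}z^u\,dz$. By the choice of $\tau$,
we have $\psi_A\le0$. Moreover $\psi_A(1)<0$, and $\psi_A(z)\ra-\infty$
for $z\ra0$. Subclasses with $\max\psi_A<0$ contribute $e^{-\Omega(t)}$.

Suppose that $\psi_A(z_A)=0$. Then $z_A$ is a maximizer
in~(\ref{eq:formula}), so $z_A\le\zeta$. The second derivative of $\psi_A$
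with respect to $\ln z$ is strictly negative: it is minus the variance of
the distribution $j\mapsto N_j(A)z^j/F_A(z)$. The maximum at $z_A$ is
therefore unique and non-degenerate. Hence there is an $\eta>0$ with
$\psi_A(z)\le-\eta(z-z_A)^2$ on $(0,1]$. Since
$z\le z_Ae^{(z-z_A)/z_A}$, the contribution of $A$ is at most
\[
z_A^u\int_{-\infty}^{\infty}e^{-\eta ty^2+uy/z_A}\,dy
=z_A^u\sqrt{\frac{\pi}{\eta t}}\,\exp\left(\frac{u^2}{4\eta tz_A^2}\right)
=O(\zeta^u/\sqrt t)\enspace.
\]
\end{description}
Now let $u=\frac{\ln t}{2\ln(1/\zeta)}+K$ for a constant $K>0$, and let
$d=\lceil\tau t+u\rceil+n$. Let the concept $c\in C^t$ put the weight
\[
\mathbf 1\bigl[\,|S|\le d\,\bigr]\cdot\pi_{c,1}(S)+
\mathbf 1\bigl[\,d-n<|S|\le d+n\,\bigr]\cdot Lt\int_0^1\pi_{c,z}(S)\,dz
\]
on the sample $S$. By Claim~3, each concept distributes a weight of at
least $1$. By Claim~2, $\sum_c\pi_{c,z}(S)\le\rho(z)^tz^{|S|}$. Hence, by
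Claim~4, each sample receives at most
\[
\rho(1)^t+Lt\int_0^1\rho(z)^tz^{\tau t+u}\,dz\le O(\zeta^K)+o(1)\enspace.
\]
This is less than $1$ if first $K$ and then $t$ are large enough. Fact~1
gives $\SMN(C^t)\le d+n$, which matches Claim~1.

For the primed parameters, define $\tau$ and $\zeta$ from $\rho'_C$ and
consider only $A=C$ in Claims~1 and~4. In place of Claim~2, set
$W_z(c,S)=z^{|S|}/F_C(z)$ for all $C$-realizable $S$, whether or not $c$ is
consistent with $S$. The loads are then $\rho'_C(z)z^{|S|}$. The same
construction spreads a weight of at least $|C|^t$ over the
$C^t$-realizable samples of size at most $d+n$, with at most $1$ on each.
Thus $\SMN'(C^t)\le d+n$.
\end{proof}

For singleton classes, $\sigma=\sigma'=0$ and $\rho'\le1$. Hence, for all
classes $A\seq C$ and all $0<z<1$,
\begin{equation} \label{eq:test}
\sigma(C)\ge\sigma'(A)\ge\frac{\ln(|A|/F_A(z))}{\ln(1/z)}\enspace.
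\end{equation}
Theorem~\ref{th:powers} also tells us when the amortized costs of two
different classes add up.

\begin{corollary}
Let $|C_1|,|C_2|\ge2$. Then
$\sigma(C_1\sqcup C_2)\le\sigma(C_1)+\sigma(C_2)$. Equality holds iff the
maxima in~(\ref{eq:formula}) for $C_1$ and for $C_2$ are attained at a
common point $z$.
\end{corollary}

\begin{proof}
By Fact~3, the function to be maximized for $C_1\sqcup C_2$ is the sum of
the functions for $C_1$ and $C_2$.
\end{proof}

\begin{example} \label{ex:powerset}
For $0<p<1/2$, differentiation shows that
\begin{equation} \label{eq:legendre}
\min_{0<z<1}\bigl(\ln(1+2z)+p\ln(1/z)\bigr)=(H(p)+p)\ln2\enspace,
\end{equation}
with minimizer $z=p/(2-2p)$. Since $\rho_{P_1}(z)=2/(1+2z)$, the number
$\sigma(P_1)$ is the solution $p_0\approx0.2271$ of $H(p)+p=1$ in
$(0,1/2)$, and $\zeta=p_0/(2-2p_0)\approx0.147$. Thus
$\sigma(P_n)=p_0n$ and $\SMN(P_n)=p_0n+\frac{\ln n}{2\ln(1/\zeta)}+O(1)$.
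The saving per copy of $P_n$ is $\Theta(\log n)$.
\end{example}

\section{Bounding the Saving per Copy} \label{sec:upper}

We next show that the amortized cost is always close to the cost of a
single copy.

\begin{theorem} \label{th:upper}
Let $n\ge n_0$ and $d=\SMN(C)\ge1$. Then
\[
d-\sigma(C)\le\min\left\{0.04\,,\,\frac{0.06}{\ln(n/d)}\right\}\cdot d
+\ln d+3\enspace.
\]
In particular, $\SMN(C^t)\ge t\cdot(0.96d-\ln d-3)$ for every $t\ge1$.
\end{theorem}

\begin{proof}
We may assume that $j:=d-1\ge1$. By Fact~1, there is an $A\seq C$ with
$N_j(A)<|A|$. Set
\[
p=j/n\ ,\quad y=2^p-1\quad\mbox{and}\quad z=y/(1-y)\enspace.
\]
By~(\ref{eq:023}), $p<0.23$. By convexity, $y\le0.76p$, and $y<0.173$.
Hence $z\le0.92p$, which gives
\begin{equation} \label{eq:z-small}
\ln(1/z)\ge\max\{1.5\,,\,\ln(n/d)\}\enspace.
\end{equation}
Fact~4, applied to $A$, shows that $\nu_i\le(1+2^{i-j})\nu_j$ for all $i$.
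Our choice of $z$ makes $1+2z=2^p(1+z)$. Therefore
\[
F_A(z)\le\nu_j\bigl((1+z)^n+2^{-j}(1+2z)^n\bigr)
\le\frac{2|A|(1+z)^n}{\binom nj}
=\frac{2|A|z^j}{\binom njy^j(1-y)^{n-j}}\enspace.
\]
By the standard estimate $\binom nj\ge2^{nH(p)}/\sqrt{8j}$, the last
denominator is at least $e^{-n\Delta}/\sqrt{8j}$, where
\[
\Delta=p\ln\frac py+(1-p)\ln\frac{1-p}{1-y}\enspace.
\]
\begin{description}
\item[Claim:] $\Delta\le0.06\cdot p$.
\item[Proof of the Claim:]
We have $y\le p\le2(1-2^{-p})=2y/(1+y)$. Hence there is a $\mu\in[0,1]$
with $p=(1+\mu)y/(1+\mu y)$. Substitution gives
$\Delta=p\ln(1+\mu)-\ln(1+\mu y)$. Since $1+\mu y\ge(1+y)^\mu=2^{p\mu}$,
\[
\Delta/p\le\ln(1+\mu)-\mu\ln2\le\ln2-1-\ln\ln2<0.06\enspace.
\]
\end{description}
Now~(\ref{eq:test}) yields
\[
\sigma(C)\ge j-\frac{0.06j+\ln(2\sqrt{8j})}{\ln(1/z)}\enspace.
\]
Together with~(\ref{eq:z-small}), this proves the first assertion.
The second follows from $\SMN(C^t)\ge t\sigma(C)$.
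\end{proof}

The term that is linear in $d$ disappears if the sample polynomial has
log-concave coefficients.

\begin{lemma} \label{lem:log-concave}
Suppose that the sequence $N_0(A),\ldots,N_n(A)$ is log-concave. If
$1\le d\le n/4$ and $N_{d-1}(A)\le2|A|$, then
$\sigma'(A)\ge d-1-\ln(8d+2)$.
\end{lemma}

\begin{proof}
Write $N_i=N_i(A)$ and set $z=N_{d-1}/N_d$. By Fact~4,
$z\le d/(n-d+1)\le1/3$. By log-concavity, $N_{d-1}z^{d-1}$ is a largest
term of $F_A(z)$. For $4d-1\le i<n$, Fact~4 gives
\[
\frac{N_{i+1}z^{i+1}}{N_iz^i}\le\frac{2(n-i)}{i+1}\cdot\frac{d}{n-d+1}
\le\frac12\enspace.
\]
Hence $F_A(z)\le(4d+1)N_{d-1}z^{d-1}\le(8d+2)|A|z^{d-1}$.
Apply~(\ref{eq:test}) and $\ln(1/z)\ge1$.
\end{proof}

A class is called \emph{linear} if it is a subspace of $\mathbb F_2^X$.
Br\"and\'en and Huh~\cite{BH2020} proved that the homogeneous multivariate
Tutte polynomial of a matroid is Lorentzian when its parameter lies in
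$(0,1]$. We need the following consequence: for each matroid on $X$ with
rank function $\mathrm{rk}$, the sequence
$j\mapsto\sum_{U\seq X,|U|=j}2^{\mathrm{rk}(U)}$ is log-concave.

\begin{corollary} \label{cor:linear}
If $C$ is linear, $n\ge n_0$ and $d=\SMN(C)\ge1$, then
$d-\sigma(C)\le1+\ln(8d+2)$.
\end{corollary}

\begin{proof}
The translations by elements of $C$ show that $C$ is homogeneous. By
Fact~6, $N_{d-1}(C)<|C|$. The class $C$ realizes exactly
$2^{\mathrm{rk}(U)}$ labelings of $U\seq X$, where $\mathrm{rk}$ is the rank
function of the column matroid of a generator matrix. Hence
Lemma~\ref{lem:log-concave} applies to $A=C$.
\end{proof}

\noindent
By Example~\ref{ex:powerset}, the logarithmic order cannot be improved.

\section{Tightness Considerations} \label{sec:lower}

One might expect Corollary~\ref{cor:linear} to extend to all classes.
In fact, the main term of Theorem~\ref{th:upper} has the right order, and
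two copies suffice to attain it.

\begin{theorem} \label{th:lower}
There is an absolute constant $\gamma_0>0$ with the following property.
For every sufficiently large $R$, there are classes $C$ with arbitrarily
large $d=\SMN(C)$ such that $R/4\le n/d\le R$ and
\[
\SMN(C\sqcup C)\le2d-\frac{\gamma_0\cdot d}{\ln(n/d)}\enspace.
\]
In particular, for some $\delta>0$, the inequality
$\SMN(C\sqcup C)\le(2-\delta)\SMN(C)$ holds for classes of arbitrarily
large cost.
\end{theorem}

The class will have two rich families of samples, one of size a little
below $d$ and one of size a little above $d$. Within a single copy, mixing
the two families produces few samples. With two copies, each copy can use
one family. The construction imitates the two phases of independent sets
in bipartite expanders~\cite{DFJ2002}. See~\cite{BK2013} for a related
failure of unimodality in bipartite graphs.

\begin{proof}
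We first fix some absolute constants. Let $\beta=47/8$ and $h=5+\ln4$.
The functions
\[
f_1(x)=5x+\ln(1+3x)-\beta\ln x\quad\mbox{and}\quad
f_2(x)=5x+2\ln(1+x)-\beta\ln x
\]
both take the value $h$ at $x=1$. Their derivatives there are $-1/8$ and
$1/8$. Choose $x_1,x_2\in[1/2,2]$ and $0<\gamma<1$ such that
$f_i(x_i)\le h-6\gamma$ for $i=1,2$. Choose $0<\varepsilon<1/2$ so small
that
\begin{equation} \label{eq:few}
\sum_{i<2\varepsilon m}\binom{2m}{i}6^i\le e^{\gamma m}
\quad\mbox{for all $m\ge1$}\enspace,
\end{equation}
and let $D=\lceil5/\varepsilon^2\rceil$.

Given $R$, put $r=\lfloor R^{1/D}\rfloor$ and $q=r^D$. We take $R$, and
hence $r$, large in terms of the above constants. Then $R/2\le q\le R$.
Finally, let $m$ be any sufficiently large multiple of~$8$.

Let $V_1$ and $V_2$ be disjoint sets of sizes $m$ and $2m$. For injections
$\phi_1,\ldots,\phi_D:V_1\ra V_2$ and sets $U_1\seq V_1$, $U_2\seq V_2$,
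let $E(U_1,U_2)$ be the number of pairs $(v,i)$ with $v\in U_1$ and
$\phi_i(v)\in U_2$. We view these pairs as edges.
\begin{description}
\item[Claim 1:]
The injections can be chosen so that $E(U_1,U_2)\ge\varepsilon m$ whenever
$|U_1|,|U_2|\ge2\varepsilon m$.
\item[Proof of Claim 1:]
Choose them independently and uniformly. The probability that some pair of
sets of size at least $\varepsilon m$ has no edge is at most
$8^m(1-\varepsilon/2)^{\varepsilon mD}\le8^me^{-5m/2}<1$. Fix a choice
without such a pair. If $|U_1|,|U_2|\ge2\varepsilon m$, then a maximal
matching between $U_1$ and $U_2$ has at least $\varepsilon m$ edges, since
otherwise the unmatched vertices would form such a pair.
\end{description}
Let $G=\Z_r^{V_2\times[D]}\times\Z_3^{V_1}$. For $g=(a,b)\in G$, define
\[
\theta_v(g)=\left\{\begin{array}{ll}
(a_{\phi_1(v),1},\ldots,a_{\phi_D(v),D},b_v)\in\Z_r^D\times\Z_3
 & \mbox{if $v\in V_1$}\\[1mm]
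(a_{v,1},\ldots,a_{v,D})\in\Z_r^D & \mbox{if $v\in V_2$}
\end{array}\right.\enspace.
\]
Each $\theta_v$ is a surjective homomorphism. We introduce an instance
$(v,w)$ for each $v\in V_1\cup V_2$ and each value $w$ of $\theta_v$.
This makes $5qm$ instances. Let $B=\{c_g:g\in G\}$, where $c_g(v,w)=1$ iff
$\theta_v(g)=w$. Then $|B|=3^mq^{2m}$, and each concept has exactly one
positive example for each of the $3m$ vertices. The translations
$(v,w)\mapsto(v,w+\theta_v(g))$ show that $B$ is homogeneous.

Consider the $B$-realizable samples which consist of one positive example
for each vertex of $U_1\cup U_2$ and of nothing else. Their number is
\begin{equation} \label{eq:positive}
(3q)^{|U_1|}\cdot q^{|U_2|}\cdot r^{-E(U_1,U_2)}\enspace.
\end{equation}
Indeed, the entries of $g$ that occur in the $\theta_v(g)$ with
$v\in U_1\cup U_2$ are distinct, except for one repetition per edge.

Set $T=q^{\beta m}e^{(h-3\gamma)m}$. Since $|B|\le T$, we can choose $\ell$
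such that
\[
C:=B\sqcup P_\ell\quad\mbox{satisfies}\quad T<|C|\le2T\enspace.
\]
Here $\ell=O(m\ln q)$, so $4\ell/q\le\gamma m$ for large $r$. Both $C$ and
$C\sqcup C$ are homogeneous. By Fact~6, it remains to count samples.
\begin{description}
\item[Claim 2:] $\beta m<\SMN(C)\le7m$.
\item[Proof of Claim 2:]
For a $C$-realizable sample, let $U_i$ be the set of vertices of $V_i$ for
which it contains a positive example. The sample is of type 1 if
$|U_2|<2\varepsilon m$, of type 2 if $|U_1|<2\varepsilon m$, and of type 3
if neither holds. Let $z=x/q<1$ with $x\in[1/2,2]$. The number of samples of
a given type and of size at most $\beta m$ is at most
$z^{-\beta m}\sum_Sz^{|S|}$, where $S$ ranges over that type.

In this sum, the negative examples on the domain of $B$ contribute a factor
of at most $(1+z)^{5qm}\le e^{5xm}$. The examples on the domain of $P_\ell$
contribute at most $(1+2z)^\ell\le e^{\gamma m}$. By~(\ref{eq:few}),
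(\ref{eq:positive}) and Claim~1, the positive examples on the domain of $B$
contribute at most
\[
(1+3x)^me^{\gamma m}\ ,\quad(1+x)^{2m}e^{\gamma m}\quad\mbox{and}\quad
(1+3x)^m(1+x)^{2m}r^{-\varepsilon m}
\]
for the types 1, 2 and 3, respectively. For type $i\in\{1,2\}$, we take
$x=x_i$ and obtain at most
\[
q^{\beta m}e^{(f_i(x_i)+2\gamma)m}\le q^{\beta m}e^{(h-4\gamma)m}
\]
samples. For type 3, we take $x=1$ and obtain at most
$q^{\beta m}(16e^{5+\gamma}r^{-\varepsilon})^m$ samples, which is even fewer
for large $r$. Hence $N_{\le\beta m}(C)\le3e^{-\gamma m}T<|C|$. On the other
hand, $N_{7m}(C)\ge\binom{5qm}{7m}\ge(5q/7)^{7m}\ge2T$ for large $r$.
\item[Claim 3:]
$\SMN(C\sqcup C)\le2\beta m-k$, where $k=\lfloor2\gamma m/\ln q\rfloor$.
\item[Proof of Claim 3:]
In the first copy of $B$, choose positive examples for $3m/4$ vertices of
$V_1$. In the second copy, choose positive examples for $m$ vertices of
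$V_2$. By~(\ref{eq:positive}), the number of realizable choices is
\[
\binom{m}{3m/4}(3q)^{3m/4}\binom{2m}{m}q^m
\ge\frac{16^mq^{7m/4}}{(m+1)(2m+1)}\enspace.
\]
For each choice, fix a consistent concept of $B\sqcup B$, and add
$i=10m-k$ of its $10qm-6m$ negative examples. Since
$i!\le e\sqrt i\,(i/e)^i$, this can be done in
\[
\binom{10qm-6m}{i}\ge\frac{(10m(q-2))^i}{i!}
\ge\frac{(e(q-2))^i}{e\sqrt{10m}}
\]
ways. The resulting samples are distinct and realizable, and their size is
$2\beta m-k$. We have $(eq)^k\le e^{4\gamma m}$ and, for large $r$,
$(1-2/q)^{10m}\ge e^{-\gamma m}$. Therefore, for large $m$,
\[
N_{2\beta m-k}(C\sqcup C)\ge\frac{q^{2\beta m}e^{(2h-5\gamma)m}}{O(m^{5/2})}
=\frac{T^2e^{\gamma m}}{O(m^{5/2})}\ge4T^2\ge|C\sqcup C|\enspace.
\]
\end{description}
Let $d=\SMN(C)$. Since $n=5qm+\ell$, Claim~2 gives $q/2\le n/d\le q$. Thus
$R/4\le n/d\le R$ and $\ln q\le2\ln(n/d)$. Claims~2 and~3 now show that
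\[
2d-\SMN(C\sqcup C)\ge k+2\ge\frac{2\gamma m}{\ln q}
\ge\frac{\gamma}{7}\cdot\frac{d}{\ln(n/d)}\enspace.
\]
The theorem follows with $\gamma_0=\gamma/7$.
\end{proof}

\section{A Final Look at Matching versus Counting} \label{sec:final}

It follows from~\cite[Section 3]{ST2025} that $\SMN(C)\le2\cdot\SMN'(C)$
whenever $\SMN'(C)\le n/5$. We now determine the asymptotically optimal
factor. For $0\le\alpha\le1$, let
\begin{eqnarray*}
s(\alpha)&=&\sup_{0<z<1}
\frac{\alpha\ln2-\alpha\ln(1+2z)-(1-\alpha)\ln(1+z)}{\ln(1/z)}\enspace,\\
s_0(\alpha)&=&\sup_{0<z<1}\frac{\alpha\ln2-\ln(1+2z)}{\ln(1/z)}\enspace,
\end{eqnarray*}
and let $\kappa=\sup_{0<\alpha\le1}s(\alpha)/s_0(\alpha)$.\footnote{Only
$z<1/2$ gives a positive quotient in $s(\alpha)$. Inserting $z/2$ into the
quotient for $s_0(\alpha)$ then shows that $\kappa\le2$. A numerical
evaluation gives $\kappa\approx1.137$, attained near $\alpha=0.18$. The
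proofs do not use this value.}
The function $s$ is non-decreasing. By~(\ref{eq:legendre}), for $\alpha>0$,
the number $s_0(\alpha)$ is the solution $p<1/2$ of $H(p)+p=\alpha$.

Let $Q_{\ell,n}$ be the class of the $2^\ell$ concepts on $X$ that vanish
outside a fixed set of $\ell$ instances. Its sample polynomial is
$(1+2z)^\ell(1+z)^{n-\ell}$. This polynomial has only real roots and hence
log-concave coefficients. By Theorem~\ref{th:powers},
$\sigma'(Q_{\ell,n})=n\cdot s(\ell/n)$. (For $\ell=0$, both sides are $0$.)
We use the following special case of the main theorem
of~\cite{HKST2024}: every class $A$ of $2^\ell$ concepts on $n$ instances
satisfies $N_j(A)\ge N_j(Q_{\ell,n})$ for all $j$.

\begin{theorem} \label{th:ratio}
If $n\ge n_0$ and $d=\SMN(C)\ge1$, then
\[
d\le\kappa\cdot\SMN'(C)+1+\ln(8d+2)\enspace.
\]
Moreover $\sigma(C)\le\kappa\cdot\sigma'(C)$ for every class $C$. In neither
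statement can $\kappa$ be replaced by a smaller constant.
\end{theorem}

\begin{proof}
Write $|C|=2^{\alpha n}$. Choose $A\seq C$ with $N_{d-1}(A)<|A|$, and let
$\ell=\lfloor\log_2|A|\rfloor\le\alpha n$. The result of~\cite{HKST2024},
applied to $2^\ell$ concepts of $A$, gives
$N_{d-1}(Q_{\ell,n})\le N_{d-1}(A)<2|Q_{\ell,n}|$. By~(\ref{eq:023}) and
Lemma~\ref{lem:log-concave},
\[
d-1-\ln(8d+2)\le n\cdot s(\ell/n)\le n\cdot s(\alpha)
\le\kappa n\cdot s_0(\alpha)\enspace.
\]
Since $F_C(z)\le(1+2z)^n$, we have
$n\cdot s_0(\alpha)\le\sigma'(C)\le\SMN'(C)$. This proves the first
statement. The second follows by applying the first to $C^t$, dividing by
$t$ and letting $t\ra\infty$.

For optimality, fix $0<\alpha\le1$, let $n\ra\infty$ and set
$\ell=\lceil\alpha n\rceil$. Form $C$ by adding $2^\ell$ independent,
uniformly random concepts to $Q_{\ell,n}$. (This enlarges an example
from~\cite{ST2025}, where one concept is added to $Q_{4,9}$.) There are
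$3^n$ labelings of subsets of $X$. A labeling of at most $\ell/2$ instances
remains unrealized with probability at most $\exp(-2^{\ell/2})$. Hence we
can fix $C$ such that $N_j(C)=2^j\binom nj$ for all $j\le\ell/2$.
From $H(p)\ge2p$ for $p\le1/2$, we get $s_0(\alpha)\le\alpha/3$. Since
$|C|\le2^{\alpha n+2}$, it follows that
\[
\sigma'(C)\le\SMN'(C)\le(s_0(\alpha)+o(1))\cdot n\enspace.
\]
On the other hand,
$\SMN(C)\ge\sigma(C)\ge\sigma'(Q_{\ell,n})\ge s(\alpha)\cdot n$. Thus no
constant below $s(\alpha)/s_0(\alpha)$ works in either statement.
\end{proof}

\paragraph{Open Problem.}
By Theorems~\ref{th:upper} and~\ref{th:lower}, the limit inferior of
$\sigma(C)/\SMN(C)$ for $\SMN(C)\ra\infty$ is at least $0.96$ and strictly
less than $1$. Its exact value is not determined here.

\begin{thebibliography}{99}

\bibitem{BR1960}
R.~R. Bahadur and R.~Ranga Rao.
On deviations of the sample mean.
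\emph{Annals of Mathematical Statistics}, 31:1015--1027, 1960.

\bibitem{BK2013}
A.~Bhattacharyya and J.~Kahn.
A bipartite graph with non-unimodal independent set sequence.
\emph{Electronic Journal of Combinatorics}, 20(4), 2013.

\bibitem{BH2020}
P.~Br\"and\'en and J.~Huh.
Lorentzian polynomials.
\emph{Annals of Mathematics}, 192:821--891, 2020.

\bibitem{DFJ2002}
M.~Dyer, A.~Frieze, and M.~Jerrum.
On counting independent sets in sparse graphs.
\emph{SIAM Journal on Computing}, 31:1527--1541, 2002.

\bibitem{FKNN1995}
T.~Feder, E.~Kushilevitz, M.~Naor, and N.~Nisan.
Amortized communication complexity.
\emph{SIAM Journal on Computing}, 24:736--750, 1995.

\bibitem{G1957}
D.~Gale.
A theorem on flows in networks.
\emph{Pacific Journal of Mathematics}, 7:1073--1082, 1957.

\bibitem{HKST2024}
B.~H{\aa}vardstun, J.~Kratochv\'{\i}l, J.~Sunde, and J.~A. Telle.
On a combinatorial problem arising in machine teaching.
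arXiv:2402.04907, 2024.

\bibitem{L1975}
L.~Lov\'asz.
On the ratio of optimal integral and fractional covers.
\emph{Discrete Mathematics}, 13:383--390, 1975.

\bibitem{MSSZ2022}
F.~Mansouri, H.~U. Simon, A.~Singla, and S.~Zilles.
On batch teaching with sample complexity bounded by VCD.
In \emph{Advances in Neural Information Processing Systems 35}, 2022.

\bibitem{R1961}
B.~A. Rogozin.
An estimate for concentration functions.
\emph{Theory of Probability and its Applications}, 6:94--97, 1961.

\bibitem{R1981}
L.~Russo.
On the critical percolation probabilities.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete},
56:229--237, 1981.

\bibitem{ST2024}
H.~U. Simon and J.~A. Telle.
MAP- and MLE-based teaching.
\emph{Journal of Machine Learning Research}, 25:1--34, 2024.

\bibitem{ST2025}
H.~U. Simon and J.~A. Telle.
The hierarchy of saturating matching numbers.
arXiv:2503.14061, 2025.

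\end{thebibliography}

\end{document}
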